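\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mP}{\mathbf P}
\newcommand{\mS}{\mathbf S}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Partial Personalization without the Split:\\ Optimal Rates under Arbitrary Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

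\begin{document}
\maketitle

\begin{abstract}
Partially personalized Federated Learning divides the parameters into a shared part and a personal part, and its theory assumes that a good split is given. We show that the split is not needed, and that in general it cannot be found efficiently. Suppose that $M$ clients have arbitrary convex Lipschitz losses on the unit ball of an arbitrary norm in $\R^d$, and that good models for them lie in an unknown $k$-dimensional affine subspace. We give a method in which the server learns a preconditioner, while each client participates once, takes $\tau$ stochastic gradient steps, and uploads at most three vectors on average. Its average excess loss is $O(\sqrt{k/\tau+kd/(M\tau)})$, and the square of this rate holds for smooth losses under interpolation. Both rates are worst-case optimal up to absolute constants, even among methods that pool all data. The same method tolerates unbounded delays and any fraction of Byzantine clients below one, with no error floor. In contrast, even when one personal parameter is enough for every client, finding an approximately optimal split with $d^{1/7}$ personal parameters takes $\exp(\Omega(d^{1/7}))$ bits of communication.
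\end{abstract}

\section{Introduction}
In Federated Learning (FL), many clients train together while their data stay on their devices~\cite{mcmahan}. Their losses $f_1,\dots,f_M$ can be very different, so one model rarely suits all of them. A single client, however, rarely has enough data to fit $d$ parameters. Partial personalization~\cite{pillutla,source} addresses both problems by fixing a $k$-dimensional subspace $W$ of personal directions, such as the coordinates of the last layer:
\[
\text{given } W,\ \text{find } \theta \text{ and } w_1,w_2,\ldots\in W \text{ s.t. } f_m(\theta+w_m)\approx\min f_m. \qquad(\text{Known split})
\]
Mishchenko, Islamov, Gorbunov and Horv\'ath~\cite{source} call this problem \emph{overpersonalized} if it has an exact solution. They show that heterogeneity then ceases to obstruct local, asynchronous and Byzantine-robust training. They leave open how to find a good split, and what cooperation gives statistically. Read literally, the first question is to
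\[
\text{find a small } W,\ \text{and } \theta,\ w_1,w_2,\ldots\in W \text{ s.t. } f_m(\theta+w_m)\approx\min f_m. \qquad(\text{Learned split})
\]
We prove that this problem is intractable. But what a client needs is a good model from few local steps, which suggests a third formulation:
\[
\text{find } x_1,x_2,\ldots \text{ s.t. } f_m(x_m)\approx\min f_m,\ \text{as fast as if $W$ were known}. \qquad(\text{Unknown split})
\]
We solve this problem with optimal rates.

\subsection{Motivation and formulation}
Fine-tuning inside $W$ is gradient descent preconditioned by the projector onto $W$. We replace the projector by a positive definite matrix $\mH^{-1}$ that the server learns. One can think of the ellipsoid $\{x:x^\top\mH x\le1\}$ as a soft split. Its long axes are the directions in which a client can move quickly.

The clients are stateless. Each of the $M$ clients is contacted once. It receives a message, computes $\tau$ stochastic gradients, fixes its model $\widehat x_m$, and replies. A client is \emph{active} between being contacted and replying, and at most $C$ clients are active at a time. The clients in a fixed unknown set $\cG$ of size $\alpha M$ are \emph{regular}: they follow the algorithm and eventually reply. The others are Byzantine. The order of the clients, the delays, and the Byzantine messages are chosen by an adversary who knows all losses and the entire past. Given reference models $x_m^*$, for instance the minimizers of the losses, we measure
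\[
\Err=\frac1{|\cG|}\sum_{m\in\cG}\bigl(f_m(\widehat x_m)-f_m(x_m^*)\bigr).
\]

\subsection{Our objective}
We want guarantees that assume nothing about the similarity of gradients, the conditioning of the data, or the diversity of the clients. Suppose only that the reference models lie in some affine subspace of dimension $k\ge1$, and write $D=\frac k\alpha\bigl(1+\frac{Cd}M\bigr)$. With the scale of the problem normalized to one, our results are the following.
\begin{enumerate}
\item A method built from two rank-one updates attains $\EE[\Err]=O(\sqrt{D/\tau})$ for Lipschitz losses and $O(D/\tau)$ for smooth losses under interpolation. It does not need to know $k$, $\alpha$ or the delays (Theorems~\ref{th:main} and~\ref{th:adaptive}).
\item With exact gradients of smooth losses, the rate accelerates to $O(D/\tau^2)$ in every norm (Theorem~\ref{th:acc}).
\item The stochastic rates are optimal up to absolute constants in $k,d,M,C$ and $\tau$. Once $M\ge Cd$, not knowing the split costs only a constant factor (Theorem~\ref{th:lower}).
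\item Producing an actual split needs exponential communication, even for $k=1$, constant accuracy, and unlimited local computation (Theorem~\ref{th:hard}).
\end{enumerate}

\subsection{Asynchronous training}
The asynchronous guarantee in~\cite{source} assumes bounded delays, and its stepsize decreases with the largest delay. The delays do not appear in our bounds. Only the number $C$ of active clients does, and we show that this dependence is necessary in our participation model.

\subsection{Byzantine attacks in Federated Learning}
The Byzantine guarantee in~\cite{source} assumes quasi-strong monotonicity. In the worst case, it allows a Byzantine fraction of the order of the inverse condition number. Some restriction is unavoidable as long as part of the model is literally shared, by a standard indistinguishability argument~\cite{karimireddy}.

\begin{proposition}\label{pr:floor}
Suppose that $\delta M\le M/2$ clients are Byzantine. For every method whose final models share $\theta$, there is an overpersonalized problem with convex $1$-smooth losses on which $\EE[\Err]\ge\delta/2$, however long the method runs.
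\end{proposition}
\begin{proof}
Let $\theta$ be a scalar and let the losses ignore $w$. Give the loss $\frac12(\theta-1)^2$ to $\delta M$ clients, the loss $\frac12(\theta+1)^2$ to another $\delta M$, and zero to the rest. Either of the two groups may be the Byzantine one while following the protocol. Both scenarios are overpersonalized and they are indistinguishable. The mean of the two losses is at least $\frac12$ at every $\theta$.
\end{proof}

Our server shares a geometry and no parameters, and this removes the floor. Byzantine clients multiply the required number of local steps by $1/\alpha$, even when they form a majority.

\subsection{Related work}

\paragraph{Partial personalization.} Pillutla et al.~\cite{pillutla} and Mishchenko et al.~\cite{source} analyze optimization with a given split. Methods that learn an initialization~\cite{khodak} need no split, but they help only when the personal models are close to each other.

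\paragraph{Shared linear representations.} An unknown subspace of regression vectors can be estimated under distributional assumptions, such as well-conditioned covariates and diverse tasks~\cite{du,tripuraneni,collins,niu}; see also~\cite{ding}. Those assumptions permit faster rates under label noise, so these results and ours are incomparable. Duong et al.~\cite{duong} dispense with task diversity for linear bandits.

\paragraph{Convex relaxations.} Learning a positive definite matrix in place of a subspace is a classical idea~\cite{maurer,bullins,denevi}. For pooled data and linear predictors of Euclidean norm $R$, the trace-norm bound of Maurer and Pontil~\cite{maurer} has leading term $R\sqrt{k\|\mathbf\Sigma\|_{\mathrm{op}}/\tau}$, where $\mathbf\Sigma$ is the feature covariance. This can be of order $\sqrt{kd/\tau}$. Whitening the features repairs the bound for linear predictors. A general convex loss has no fixed covariance to whiten by, because its gradients depend on the iterates.

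\paragraph{Online matrix prediction.} These are the results closest to ours. The entries of a bounded $M\times d$ matrix of rank $k$ can be predicted with regret of order $\sqrt{k(M+d)T}$ over $T$ steps~\cite{hazan,christiano,moridomi}. This yields our Lipschitz rate in the special case of the maximum norm with $C=1$ and $\alpha=1$. Herbster et al.~\cite{herbster} obtain bounds of a similar shape, up to logarithms, for binary prediction with kernel side information. We cover all convex losses in all norms, together with delays and Byzantine clients.

\paragraph{Byzantine robustness.} Under heterogeneity, a single shared model has an error floor and a breakdown point~\cite{karimireddy,allouah23}. Personalization as a defense is studied in~\cite{source,allouah24,toso}. Charikar et al.~\cite{charikar} handle an adversarial majority in a centralized setting, by fitting one model per data point inside an ellipsoid of small trace. Their guarantee depends on a spectral bound on gradient dissimilarity, which we do not assume.

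\paragraph{Techniques.} Rank-one changes of the metric with a volume argument go back to space dilation~\cite{shor} and the rescaled perceptron~\cite{dunagan}, and log-determinant potentials are used in~\cite{christiano,moridomi}. Our local solvers adapt dual averaging~\cite{nesterov09}, a known reduction for constraints~\cite{cutkosky,mhammedi}, and Nesterov's method~\cite{nesterov05}. We handle delays with a pool of learners, as in~\cite{joulani}. The new step in the upper bounds is the pair of server updates and their invariant (Lemmas~\ref{lem:server} and~\ref{lem:budget}), which holds whatever the clients send.

\section{Theory}
\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm. The problem comes with a known norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$ and unit ball $\cX$. We choose coordinates so that $\|x\|\le|x|$, which implies $|g|\le\|g\|_*$. By John's theorem, they can be chosen so that also $|x|\le\sqrt d\,\|x\|$. We call these \emph{John coordinates}. The reference models $x_m^*\in\cX$, $m\in\cG$, are fixed and unknown.

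\begin{definition}\label{def:split}
A \emph{split} of the reference models is a decomposition $x_m^*=\theta+w_m+\zeta_m$, $m\in\cG$, where $\|\theta\|\le1$, $\|w_m\|\le2$, and the $w_m$ span a space of dimension at most $k$. With $R=\max_m|w_m|$ and $\zeta=\max_m|\zeta_m|$, its \emph{effective dimension} is
\[
\deff=\frac1\alpha\Bigl(k+1+\zeta^2+\frac CM\bigl(|\theta|^2+kR^2\bigr)\Bigr).
\]
\end{definition}

If the reference models lie in a $k$-dimensional affine subspace, we can take $\theta$ to be one of them and $\zeta=0$. In John coordinates this gives
\begin{equation}\label{eq:deff}
\deff\le\frac{k+1}\alpha\Bigl(1+\frac{4Cd}M\Bigr).
\end{equation}
The residuals $\zeta_m$ allow the split to be inexact. The choice $\zeta_m=x_m^*$ corresponds to purely local training and gives $\deff\le(1+d)/\alpha$.

\begin{assumption}\label{as:oracle}
For $m\in\cG$, the loss $f_m$ is convex on $\cX$. A query at $x\in\cX$ returns a vector $g$ such that, conditionally on the past,
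\[
\EE[g]=F_m(x)\in\partial f_m(x),\qquad \EE\|g\|_*^2\le\sigma^2+L\ip{F_m(x)}{x-x_m^*}.
\]
\end{assumption}

The assumption concerns each client separately. Here are its two main instances. The proofs of all theorems are in the appendix.

\begin{example}\label{ex:rep}
Let the features $\phi$ lie in a compact set $\mathcal A$ that spans $\R^d$ and is contained in the Euclidean unit ball. Put $\|x\|=\max_{\phi\in\mathcal A}|\ip\phi x|$. Let $f_m(x)=\EE\,\ell(\ip\phi x,y)$, where $\ell$ is convex and $\sigma$-Lipschitz in its first argument and each client has an arbitrary law of $(\phi,y)$. Then Assumption~\ref{as:oracle} holds with $L=0$ for any reference models. We may take $x_m^*=\mathbf Bv_m$, where $\mathbf B\in\R^{d\times k}$ is the best shared representation and the $v_m$ are the best personal heads with predictions in $[-1,1]$.
\end{example}

\begin{example}\label{ex:over}
Let $f_m(x)=\EE f_m(x,\xi)$, where each $f_m(\cdot,\xi)$ is convex, $L$-smooth on $\R^d$ with respect to $\|\cdot\|$, and minimized at $x_m^*$. By cocoercivity, Assumption~\ref{as:oracle} holds with $\sigma=0$. This is the overpersonalized regime, with every sample fitted exactly.
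\end{example}

\subsection{An algorithm for an unknown split}
Let $\mH\succ0$. We call a vector $z$ \emph{wide} for $\mH$ if $z^\top\mH^{-1}z>\|z\|_*^2$. This means that the ellipsoid extends further than $\cX$ in the direction $z$, so a preconditioned step with gradient $z$ is unsafe. The method uses two operations:
\[
\textsc{Cut}(\mH,z)=\mH+\frac{zz^\top}{\|z\|_*^2},\qquad
\textsc{Stretch}(\mH,\Delta)=\mH-\frac{\Delta\Delta^\top}{2\,\Delta^\top\mH^{-1}\Delta},
\]
with $\textsc{Stretch}(\mH,0)=\mH$. A cut is applied only to a wide vector. A stretch is applied once per client, and it lengthens the ellipsoid along the direction $\mH^{-1}\Delta$ of that client's displacement.

\begin{algorithm}[t]
\caption{Cut-and-Stretch (server)}\label{alg:server}
\begin{algorithmic}[1]
\State Keep a pool of matrices, initially empty
\State \textbf{When client $m$ is contacted:}
\State \quad Take an idle matrix $\mH$ from the pool, or add $\mH=3\mI$ if none is idle
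\State \quad Reserve $\mH$ for client $m$ and send it
\State \textbf{When client $m$ replies with a list $Z_m$ and a vector $\Delta_m$:}
\State \quad For each $z\in Z_m$ in order: if $z$ is wide for $\mH$, set $\mH\gets\textsc{Cut}(\mH,z)$
\State \quad Set $\mH\gets\textsc{Stretch}(\mH,\Delta_m)$ and mark $\mH$ idle
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Preconditioned fine-tuner (client)}\label{alg:client}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $\mH\succ0$, stepsize $\gamma>0$, number of local steps $\tau$
\State Set $\Delta=0$ and let $Z$ be an empty list
\For{$i=1,\dots,\tau$}
\State $y_i=-\gamma\mH^{-1}\Delta$ and $x_i=y_i/\max\{1,\|y_i\|\}$
\State Compute a stochastic gradient $g_i$ at $x_i$
\State If $\|y_i\|>1$ and $\ip{g_i}{x_i}<0$, set $h_i=g_i-\ip{g_i}{x_i}\nu_i$ with $\nu_i\in\partial\|\cdot\|(y_i)$; else set $h_i=g_i$
\If{$h_i$ is wide for $\mH$}
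\State Append $h_i$ to $Z$ and set $\mH\gets\textsc{Cut}(\mH,h_i)$
\Else
\State $\Delta\gets\Delta+h_i$
\EndIf
\EndFor
\State Keep $\widehat x=\frac1\tau\sum_{i=1}^\tau x_i$ and send $(Z,\Delta)$
\end{algorithmic}
\end{algorithm}

The method is given in Algorithms~\ref{alg:server} and~\ref{alg:client}. If $\mH^{-1}$ is maintained by the Sherman--Morrison formula, a local step takes $O(d^2)$ arithmetic operations and one evaluation each of the norm, its subgradient, and the dual norm.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:oracle} hold and let $\deff$ be the effective dimension of any split. Run Algorithms~\ref{alg:server} and~\ref{alg:client} with $\gamma=\min\bigl\{\frac1{4L},\frac1\sigma\sqrt{12\deff/\tau}\bigr\}$. Then, for any order of the clients, any delays and any Byzantine messages,
\[
\EE[\Err]\le28\,\sigma\sqrt{\frac{\deff}\tau}+192\,\frac{L\deff}\tau .
\]
The regular clients upload at most $3M$ vectors in total.
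\end{theorem}

This is the rate of SGD in dimension $\deff$. To see why it holds, suppose that all reference models equal $\pm u$, and follow the number $u^\top\mH u$. It starts at $3|u|^2$ and stays positive. A cut raises it by at most $\|u\|^2\le1$. A stretch never raises it, and if a client does badly against $\pm u$, its stretch lowers the number by a proportional amount. Finally, a cut more than doubles $\det\mH$ while a stretch at most halves it, and this forces the number of cuts to be at most $2M$. So the large quantity $|u|^2$ is paid once per matrix, and each client adds only a constant.

When $\sigma=0$, the stepsize does not depend on the split. For Lipschitz losses, the dependence can be removed without changing the bound.

\begin{theorem}\label{th:adaptive}
Let Assumption~\ref{as:oracle} hold with $L=0$, and let $\|g\|_*\le\sigma$ almost surely. There is a combination of $\lceil\log_4\tau\rceil+1$ copies of the method that uses only $\sigma$ and $\tau$, takes $\tau$ stochastic gradients per client, and satisfies $\EE[\Err]\le28\sigma\sqrt{\deff/\tau}$ for every choice of reference models and every split.
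\end{theorem}

\subsection{Other settings}
\paragraph{Delays and Byzantine clients.} Both are already covered by Theorems~\ref{th:main} and~\ref{th:adaptive}. The server needs no robust aggregator, since checking that each reported vector is wide is a sufficient defense. We are also free to declare regular clients Byzantine in the analysis. Theorem~\ref{th:adaptive} therefore holds simultaneously for every group of regular clients, each with its own split and its own fraction $\alpha$.

\paragraph{Accelerated local training.} The server works with other local solvers too.

\begin{theorem}\label{th:acc}
Let the regular losses be convex and $L$-smooth on $\R^d$ with respect to $\|\cdot\|$, and let the gradients be exact. Algorithm~\ref{alg:server} with the local solver of Appendix~\ref{app:acc} produces models $\widehat x_m\in\R^d$ such that, for every split,
\[
\Err\le96\,\frac{L\deff}{\tau^2}.
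\]
The regular clients evaluate at most $6M\tau$ gradients and upload at most $3M$ vectors in total.
\end{theorem}

For comparison, minimizing a single smooth function over the ball of the maximum norm has a lower bound of order $L/(\tau\log\tau)$ for $2\le\tau\le d$~\cite{guzman}.

\subsection{Benefit of cooperation}
We now show that Theorem~\ref{th:main} captures the whole worst-case statistical benefit of cooperation.

\begin{theorem}\label{th:lower}
Let $\|\cdot\|$ be the maximum norm, $\alpha=1$, $1\le k\le d$ and $1\le C\le M$. Put $d_*=\min\{d,\,k(1+Cd/M)\}$, and let the clients be contacted in simultaneous batches of size $C$. For every method with outputs in $\cX$, even with unlimited computation and message sizes, there are problems satisfying Assumption~\ref{as:oracle} whose reference models minimize the losses over $\cX$ and span at most $k$ dimensions, such that
\[
\EE[\Err]\ge\frac\sigma{64}\min\Bigl\{1,\sqrt{\frac{d_*}\tau}\Bigr\}\quad(\text{with }L=0),\qquad
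\EE[\Err]\ge\frac L{64}\min\Bigl\{1,\frac{d_*}\tau\Bigr\}\quad(\text{with }\sigma=0).
\]
The bounds for $C=1$ hold even if all $M\tau$ samples are pooled before any model is chosen. The bounds with $k$ in place of $d_*$ hold even if, in addition, the split is known.
\end{theorem}

By~\eqref{eq:deff} and the remark after it, these problems have a split with $\deff\le8d_*$. Hence the upper and lower bounds match whenever $\tau\ge d_*$. To reach error $\varepsilon$ on $1$-Lipschitz losses, a lone client needs $\Theta(d/\varepsilon^2)$ samples. With $M\ge Cd$ clients, each needs $\Theta(k/\varepsilon^2)$, whether or not anyone knows the split.

\subsection{How hard it is to split the parameters}
One might hope to round the ellipsoid to a subspace of dimension not much larger than $k$. In general, no efficient protocol produces such a subspace.

\begin{theorem}\label{th:hard}
There is a constant $c>0$ such that, for all large $d$, some norm on $\R^d$ has the following property. Let $M=d$ regular clients know their losses $f_m:\R^d\to[0,\infty)$, which are convex and $1$-Lipschitz. They are promised that $f_m(w_mu)=0$ for all $m$, for some $u\in\cX$ and some $w_m\in\{-1,1\}$. Consider a randomized interactive protocol that, on every such input and with probability at least $2/3$, lets the server output a vector $\theta$ and a subspace $W$ with
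\[
\dim W\le d^{1/7},\qquad \frac1M\sum_{m=1}^M\inf_{w\in W}f_m(\theta+w)\le\frac1{20}.
\]
Then the protocol communicates at least $\exp(c\,d^{1/7})$ bits on some input.
\end{theorem}

The theorem uses no complexity assumption. A version for smooth losses in the Euclidean norm is given in Remark~\ref{rem:smooth}.

\section{Conclusion}
We answered the questions of Mishchenko et al.~\cite{source} about choosing the split and about the statistical effect of cooperation, for convex losses. A good split can be exponentially hard to find. Its worst-case statistical benefit can nevertheless be obtained in full by stateless clients, with unbounded delays, and at the price of a factor $1/\alpha$ when only a fraction $\alpha$ of the clients is regular.

Several questions remain. Our server sends a $d\times d$ matrix, so large models would need a compressed version. The guarantees are averages over clients, and we do not know whether the dependence on $\alpha$ is optimal as $\alpha\to0$. Finally, the analysis covers linear representations on top of fixed features, and it does not cover the training of nonlinear ones.

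\newpage
\appendix
\section{Deferred proofs}

\subsection{The server invariant}
To a stretch of $\mH$ by $\Delta$ we associate the vector $a=\Delta/\sqrt{\Delta^\top\mH^{-1}\Delta}$, with $a=0$ if $\Delta=0$. The stretch then subtracts $\frac12aa^\top$.

\begin{lemma}\label{lem:server}
Start from $3\mI$ and apply, in any order, $n$ stretches and $N$ cuts, each cut by a vector that is wide at that moment. Let $a_1,\dots,a_n$ be the vectors associated with the stretches. Let $z_1,\dots,z_N$ be the cut vectors, scaled so that $\|z_j\|_*=1$, and put $\mS=3\mI+\sum_jz_jz_j^\top$. Then the matrix stays positive definite, and
\[
\sum_{m=1}^na_ma_m^\top\preceq2\mS,\qquad N\le2n.
\]
\end{lemma}
\begin{proof}
A cut preserves positive definiteness and multiplies the determinant by $1+z_j^\top\mH^{-1}z_j>2$. For a stretch with $a\ne0$, the vector $v=\mH^{-1/2}a$ has $|v|=1$, and the new matrix is $\mH^{1/2}(\mI-\frac12vv^\top)\mH^{1/2}$. It is positive definite and has half the determinant. The final matrix is $\mH=\mS-\frac12\sum_ma_ma_m^\top\succ0$, which gives the first inequality.

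Next, build $\mS$ from $3\mI$ by adding the terms $z_jz_j^\top$ one at a time. All partial sums are at least $3\mI$ and $|z_j|\le1$, so each term multiplies the determinant by at most $4/3$. Therefore
\[
3^d\,2^{N-n}\le\det\mH\le\det\mS\le3^d(4/3)^N .
\]
It follows that $(3/2)^N\le2^n$, and so $N\le2n$.
\end{proof}

From now on, $a_m$ is the vector associated with the stretch caused by client $m$, and $N_m$ is the number of cuts that the server accepts from that client. The server repeats the cuts of a regular client in the same order and from the same matrix. So it accepts all of them, and then stretches the matrix with which the client finished. By Lemma~\ref{lem:server}, $\sum_mN_m\le2M$. The regular clients thus upload at most $3M$ vectors.

\begin{lemma}\label{lem:budget}
For any messages and any split, $\sum_{m\in\cG}\bigl(\ip{a_m}{x_m^*}^2+N_m\bigr)\le48\,|\cG|\,\deff$.
\end{lemma}
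\begin{proof}
Fix one matrix of the pool. Let $n$ be the number of replies applied to it, and let $N$ and $\mS$ be as in Lemma~\ref{lem:server}. Until the last step, sums over $m$ run over the regular clients served by this matrix. For every $u$,
\begin{equation}\label{eq:S}
u^\top\mS u\le3|u|^2+2n\|u\|^2 .
\end{equation}

\emph{Shared part.} By Lemma~\ref{lem:server} and~\eqref{eq:S}, $\sum_m\ip{a_m}\theta^2\le2\theta^\top\mS\theta\le6|\theta|^2+4n$.

\emph{Personal part.} Let $b_1,\dots,b_{k'}$, with $k'\le k$, be a basis of the span of the $w_m$ that is orthonormal for the inner product defined by $\mS$. Expanding $w_m$ in this basis and using Cauchy--Schwarz gives $\ip{a_m}{w_m}^2\le(w_m^\top\mS w_m)\sum_j\ip{a_m}{b_j}^2$. Lemma~\ref{lem:server} gives $\sum_m\ip{a_m}{b_j}^2\le2$ for each $j$. Together with~\eqref{eq:S},
\[
\sum_m\ip{a_m}{w_m}^2\le2k(3R^2+8n).
\]

\emph{Residual part.} Let $\mP$ be the orthogonal projector onto the span of the $a_m$. Its rank is at most $n$, so $\sum_m|a_m|^2\le2\operatorname{tr}(\mP\mS\mP)\le2(3n+N)\le10n$. Hence $\sum_m\ip{a_m}{\zeta_m}^2\le10n\zeta^2$.

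The square of a sum of three terms is at most three times the sum of their squares. Adding $\sum_mN_m\le2n$, we get
\[
\sum_m\bigl(\ip{a_m}{x_m^*}^2+N_m\bigr)\le18\bigl(|\theta|^2+kR^2\bigr)+n\bigl(48k+14+30\zeta^2\bigr).
\]
A matrix is created only when all existing ones are reserved, so the pool has at most $C$ matrices. Their values of $n$ add up to at most $M$. Summing over the pool proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{lemma}\label{lem:client}
Let a regular client $m$ run Algorithm~\ref{alg:client} with arbitrary vectors $g_1,\dots,g_\tau$. For every $u\in\cX$,
\[
\sum_{i=1}^\tau\ip{g_i}{x_i-u}\le\frac{\ip{a_m}u^2+N_m}{2\gamma}+2\gamma\sum_{i=1}^\tau\|g_i\|_*^2 .
\]
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:clip}
\|h_i\|_*\le2\|g_i\|_*,\qquad\ip{g_i}{x_i-u}\le\ip{h_i}{y_i-u}.
\end{equation}
The first bound follows from $\|x_i\|\le1$ and $\|\nu_i\|_*\le1$. The second is an equality if $\|y_i\|\le1$. If $\|y_i\|>1$ and $\ip{g_i}{x_i}\ge0$, it follows from $\ip{g_i}{y_i}=\|y_i\|\ip{g_i}{x_i}$. In the remaining case, $\ip{\nu_i}{y_i}=\|y_i\|$ gives $\ip{h_i}{y_i}=0$, and $\ip{\nu_i}u\le1$ gives $\ip{h_i}u\le\ip{g_i}u-\ip{g_i}{x_i}$. This proves~\eqref{eq:clip}.

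Let $\Phi_i$ be the value of $\frac\gamma2\Delta^\top\mH^{-1}\Delta$ after step $i$, so that $\Phi_0=0$. If $h_i$ is not wide, then
\[
\Phi_i-\Phi_{i-1}=-\ip{h_i}{y_i}+\frac\gamma2h_i^\top\mH^{-1}h_i\le-\ip{h_i}{y_i}+2\gamma\|g_i\|_*^2 .
\]
By~\eqref{eq:clip}, such a step satisfies
\[
\ip{g_i}{x_i-u}\le\Phi_{i-1}-\Phi_i-\ip{h_i}u+2\gamma\|g_i\|_*^2 .
\]
If $h_i$ is wide, then $\Delta$ is unchanged and $\mH$ increases, so $\Phi_i\le\Phi_{i-1}$. Since $x_i,u\in\cX$, such a step satisfies
\[
\ip{g_i}{x_i-u}\le2\|g_i\|_*\le\Phi_{i-1}-\Phi_i+\frac1{2\gamma}+2\gamma\|g_i\|_*^2 .
\]
There are $N_m$ wide steps, and the other $h_i$ sum to $\Delta_m$. Adding the inequalities, it remains to bound $-\Phi_\tau-\ip{\Delta_m}u$. Let $\beta=\sqrt{\Delta_m^\top\mH^{-1}\Delta_m}$ for the client's final $\mH$. Then $\Delta_m=\beta a_m$, and
\[
-\Phi_\tau-\ip{\Delta_m}u=-\frac\gamma2\beta^2-\beta\ip{a_m}u\le\frac{\ip{a_m}u^2}{2\gamma}.\qedhere
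\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $x_{m,i}$ and $g_{m,i}$ for the iterates and gradients of client $m$, and put $T=|\cG|\tau$. Lemmas~\ref{lem:budget} and~\ref{lem:client} show that, on every run,
\begin{equation}\label{eq:regret}
\frac1T\sum_{m\in\cG}\sum_{i=1}^\tau\ip{g_{m,i}}{x_{m,i}-x_m^*}\le\frac{24\deff}{\gamma\tau}+\frac{2\gamma}T\sum_{m\in\cG}\sum_{i=1}^\tau\|g_{m,i}\|_*^2 .
\end{equation}
Assumption~\ref{as:oracle} implies $\|F_m(x)\|_*^2\le\sigma^2+2L\|F_m(x)\|_*$ on $\cX$, so all expectations below are finite. Let $Q$ be the expectation of the left side of~\eqref{eq:regret}. By unbiasedness, $Q=\frac1T\sum_{m,i}\EE\ip{F_m(x_{m,i})}{x_{m,i}-x_m^*}$. By convexity, $\EE[\Err]\le Q$, so we may assume $Q\ge0$. Taking expectations in~\eqref{eq:regret} gives
\[
Q\le\frac{24\deff}{\gamma\tau}+2\gamma(\sigma^2+LQ).
\]
Since $2\gamma L\le\frac12$, the choice of $\gamma$ yields
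\[
Q\le\frac{48\deff}{\gamma\tau}+4\gamma\sigma^2\le\frac{192L\deff}\tau+8\sqrt{12}\,\sigma\sqrt{\frac{\deff}\tau},
\]
and $8\sqrt{12}<28$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:adaptive}}
\begin{proof}
Run copies $j=0,\dots,\lceil\log_4\tau\rceil$ of Algorithms~\ref{alg:server} and~\ref{alg:client}, each with its own pool and with stepsize $\gamma_j=2^j/(\sigma\sqrt\tau)$. At local step $i$, copy $j$ proposes a point $x_i^j\in\cX$. The client queries the oracle once, at
\[
x_i=\sum_jp_i^jx_i^j,\qquad p_i^j\propto2^{-j}\exp\Bigl(-\frac1{\sigma\sqrt\tau}\sum_{l<i}\ip{g_l}{x_l^j}\Bigr),\qquad\sum_jp_i^j=1,
\]
and passes the same $g_i$ to all copies. Its model is the average of the $x_i$.

Exponential weights with prior $\pi$, rate $\eta$ and losses in $[-\sigma,\sigma]$ has regret at most $\eta^{-1}\ln(1/\pi_j)+\eta\sigma^2\tau/2$ against expert $j$ after $\tau$ steps~\cite{cbl}. Here $\pi_j\ge2^{-j-1}$ and $\eta=1/(\sigma\sqrt\tau)$. So each regular client has
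\[
\sum_{i=1}^\tau\ip{g_i}{x_i-x_i^j}\le\sigma\sqrt\tau\bigl((j+1)\ln2+\tfrac12\bigr)\le2^{j+1}\sigma\sqrt\tau .
\]
Inequality~\eqref{eq:regret} holds for arbitrary vectors $g_{m,i}$, so it applies to copy $j$. Adding the two bounds and using unbiasedness and convexity, we obtain for every $j$
\[
\EE[\Err]\le\frac\sigma{\sqrt\tau}\Bigl(\frac{24\deff}{2^j}+4\cdot2^j\Bigr).
\]
We always have $\deff\ge1$. If $\deff\le\tau$, some copy has $t=2^j/\sqrt{\deff}\in[1,2]$, and $24/t+4t\le28$ on this interval. If $\deff>\tau$, the claim follows from the trivial bound $\Err\le2\sigma$.
\end{proof}

\section{Accelerated version}\label{app:acc}
The client makes a sequence of \emph{attempts}. An attempt starts from $x_0=0$ and $\Delta^0=0$. For $i=1,\dots,\tau$, it computes
\begin{gather*}
y_i=-\frac1{2L}\mH^{-1}\Delta^{i-1},\qquad q_i=\frac{(i-1)x_{i-1}+2y_i}{i+1},\qquad g_i=\nabla f_m(q_i),\\
x_i=q_i-\frac1L\mH^{-1}g_i,\qquad\Delta^i=\Delta^{i-1}+ig_i,\qquad z_i=\nabla f_m(x_i)-g_i .
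\end{gather*}
As soon as some $z_i$ is wide, the client appends it to $Z_m$, sets $\mH\gets\textsc{Cut}(\mH,z_i)$, and starts a new attempt. When an attempt ends without a cut, the client keeps $\widehat x_m=x_\tau$ and sends $Z_m$ and $\Delta_m=\Delta^\tau$.

\begin{proof}[Proof of Theorem~\ref{th:acc}]
By Lemma~\ref{lem:server}, every regular client terminates and there are at most $2M$ cuts in total. So there are at most $3M$ attempts, each using at most $2\tau$ gradients.

Consider the last attempt of client $m$, and write $f=f_m$. A convex $L$-smooth function on $\R^d$ satisfies
\[
f(x)\le f(q)-\ip{\nabla f(x)}{q-x}-\frac1{2L}\|\nabla f(x)-\nabla f(q)\|_*^2 .
\]
Indeed, $f-\ip{\nabla f(x)}\cdot$ is minimized at $x$, and it suffices to minimize its quadratic upper bound at $q$. Since $z_i$ is not wide, we get
\[
f(x_i)\le f(q_i)-\frac1L(g_i+z_i)^\top\mH^{-1}g_i-\frac1{2L}z_i^\top\mH^{-1}z_i\le f(q_i)-\frac1{2L}g_i^\top\mH^{-1}g_i,
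\]
where the last step drops the term $-\frac1{2L}(g_i+z_i)^\top\mH^{-1}(g_i+z_i)$.

Let $A_i=i(i+1)/2$ and $\Phi_i=\frac1{4L}(\Delta^i)^\top\mH^{-1}\Delta^i$. We have $A_iq_i=A_{i-1}x_{i-1}+iy_i$ and $A_i\ge i^2/2$. By convexity, for every $u$,
\begin{align*}
A_if(x_i)&\le A_{i-1}f(x_{i-1})+if(u)+i\ip{g_i}{y_i-u}-\frac{i^2}{4L}g_i^\top\mH^{-1}g_i\\
&=A_{i-1}f(x_{i-1})+if(u)-i\ip{g_i}u+\Phi_{i-1}-\Phi_i .
\end{align*}
Sum over $i$ and write $\Delta_m=\beta a_m$ as in Lemma~\ref{lem:client}. This gives
\[
A_\tau\bigl(f(x_\tau)-f(u)\bigr)\le-\frac{\beta^2}{4L}-\beta\ip{a_m}u\le L\ip{a_m}u^2 .
\]
Thus $f_m(\widehat x_m)-f_m(x_m^*)\le2L\ip{a_m}{x_m^*}^2/\tau^2$, and Lemma~\ref{lem:budget} completes the proof.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{th:lower}}
We start with a standard bound for one loss. Let $e_1,\dots,e_d$ be the coordinate vectors, and write $x(i)$ for the $i$-th coordinate of $x$.

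\begin{lemma}\label{lem:single}
Let $\cX=[-1,1]^d$, let $B$ be a set of $p$ coordinates, and let $n\ge1$. There are two families of losses and oracles indexed by $s\in\{-1,1\}^B$, with the following properties. Every $x^*\in\cX$ that agrees with $s$ on $B$ minimizes the loss over $\cX$. Assumption~\ref{as:oracle} holds for any such $x^*$, with $L=0$ in the first family and $\sigma=0$ in the second. For uniformly random $s$, any estimate in $\cX$ based on $n$ oracle calls has expected excess loss at least $\frac\sigma8\min\{1,\sqrt{p/n}\}$ in the first family and $\frac L8\min\{1,p/n\}$ in the second.
\end{lemma}
\begin{proof}
For the first family, let $\eta=\frac14\min\{1,\sqrt{p/n}\}$ and $f(x)=\frac{\sigma\eta}p\sum_{i\in B}(1-s(i)x(i))$. The oracle draws a uniform $i\in B$ and a sign $\xi$ with mean $\eta s(i)$, and returns $-\sigma\xi e_i$. The laws of $n$ answers for two vectors $s$ that differ in one coordinate have Kullback--Leibler divergence
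\[
\frac np\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{8n\eta^2}{3p}\le\frac16 .
\]
By Pinsker's inequality, their total variation distance is below $\frac12$. Hence $\EE[s(i)\widehat x(i)]\le\frac12$ for each $i$, and the expected excess loss is at least $\sigma\eta/2$.

For the second family, let $q=\min\{1,p/(2n)\}$ and $f(x)=\frac{qL}{2p}\sum_{i\in B}(x(i)-s(i))^2$. With probability $q$, the oracle returns $L(x(i)-s(i))e_i$ for a uniform $i\in B$. Otherwise it returns zero. Then $\EE\|g\|_1^2=L\ip{\nabla f(x)}{x-x^*}$. A given coordinate is never drawn with probability at least $1-nq/p\ge\frac12$. Conditionally on this event, its expected squared error is at least $1$. The expected excess loss is therefore at least $qL/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We give each client a loss from Lemma~\ref{lem:single}, so that its model can depend on at most $n$ oracle answers involving its own $p$ signs. All other available answers involve independent signs and can be simulated. We use three constructions.

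(i) Each client has independent signs on the first $k$ coordinates, and its reference model is zero elsewhere. Then $p/n=k/\tau$, even with pooled data and a known split.

(ii) Divide the clients into $\min\{k,M\}$ groups of size at most $\lceil M/k\rceil$. Each group shares an independent $s\in\{-1,1\}^d$. Even with pooled data, we can take $p=d$ and $n=\lceil M/k\rceil\tau$, so $p/n\ge\min\{d,kd/M\}/(2\tau)$.

(iii) Let $b=\lceil M/(Ck)\rceil$ and suppose $b\le d$. Take independent $s_1,\dots,s_k\in\{-1,1\}^d$ and disjoint blocks $B_1,\dots,B_b$ of size $p=\lfloor d/b\rfloor$. Since $kb\ge\lceil M/C\rceil$, each batch can be given its own pair $(j,l)$. Its clients use the signs of $s_j$ on $B_l$, with reference model $s_j$. Earlier batches carry no information about these signs, and the clients in a batch are contacted before any of them replies. So $n=\tau$, and $p\ge d/(2b)\ge\frac14\min\{d,kCd/M\}$.

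In each construction, the reference models span at most $k$ dimensions. We have $d_*\le k+\min\{d,kCd/M\}$, and $b>d$ implies $kCd/M<1\le k$. Hence (i) or (iii) achieves $p/n\ge d_*/(8\tau)$. For pooled data and $C=1$, (i) or (ii) does. Lemma~\ref{lem:single} gives the claimed bounds on average over the signs, and therefore for some choice of signs.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}
We use the lower bound for multiparty set disjointness~\cite{bjks}. Suppose that $M$ players hold sets $A_1,\dots,A_M\subseteq\{1,\dots,n\}$. The sets are either pairwise disjoint, or they share one common element and are otherwise disjoint. Then any randomized protocol that distinguishes the two cases with probability at least $2/3$ uses $\Omega(n/M^2)$ bits, even with public coins and with all messages visible to all players.

\paragraph{The construction.} Put
\[
r=\lfloor d^{1/7}\rfloor+1,\qquad t=4096\,r^2,\qquad\mu=\frac1{3rt},\qquad n=\lfloor\exp(\mu^2d/4)\rfloor .
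\]
For large $d$, we have $rt\le d/4$ and $\ln n=\Omega(d^{1/7})$. Two independent uniform sign vectors have inner product above $\mu d$ in absolute value with probability at most $2\exp(-\mu^2d/2)$. By a union bound, there are $s_1,\dots,s_n\in\{-1,1\}^d$ with $|\ip{s_i}{s_j}|\le\mu d$ for all $i\ne j$. Let $\cX$ be the convex hull of the Euclidean unit ball and the points $\pm s_j$. Its norm satisfies
\[
\|x\|\le|x|\le\sqrt d\,\|x\|,\qquad\|\psi\|_*=\max\Bigl\{|\psi|,\ \max_j|\ip\psi{s_j}|\Bigr\}.
\]
Given a nonempty set $A_m\subseteq\{1,\dots,n\}$, client $m\in\{1,\dots,d\}$ forms
\[
K_m=\operatorname{conv}\{s_j(m)\,s_j:j\in A_m\},\qquad f_m(x)=\min_{x'\in K_m}\|x-x'\| .
\]
This loss is convex and $1$-Lipschitz. If all the sets contain $j$, the promise holds with $u=s_j$ and $w_m=s_j(m)$. The next lemma treats the opposite case.

\begin{lemma}\label{lem:rigid}
If the sets $A_m$ are pairwise disjoint and $V$ is a linear subspace of dimension at most $r$, then $\inf_Vf_m<\frac16$ for at most $d/2$ clients.
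\end{lemma}
\begin{proof}
\emph{Step 1: $V$ is close to the span of a few $s_j$.} By Auerbach's lemma, $V$ has a basis $(v_l)$ with $\|v_l\|=1$ in which all coefficients of any $y\in V$ are at most $\|y\|$ in absolute value. Each $v_l$ is within Euclidean distance $1$ of a point $v_l'\in\operatorname{conv}\{\pm s_j\}$. Following Maurey's sampling argument, draw $t$ independent random vertices $\pm s_j$ with mean $v_l'$. Their average has mean squared distance at most $d/t$ from $v_l'$. So there is a set $J$ of at most $rt$ indices such that the orthogonal projector $\mP$ onto $\operatorname{span}\{s_j:j\in J\}$ satisfies
\begin{equation}\label{eq:close}
|(\mI-\mP)v_l|\le1+\sqrt{d/t}\le2\sqrt{d/t}\qquad\text{for all }l.
\end{equation}

\emph{Step 2: separating functionals.} For $j\notin J$, write $\mP s_j=\sum_{i\in J}c_is_i$. Taking the inner product with $s_i/d$ gives $|c_i|\le\mu(1+\|c\|_1)$. Summing over $i\in J$ gives $\|c\|_1\le\frac13(1+\|c\|_1)$, so $\|c\|_1\le\frac12$. Thus every coordinate of $\mP s_j$ is at most $\frac12$ in absolute value.

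Let $\psi_m=(\mI-\mP)e_m$. Then $\ip{\psi_m}{s_j}=0$ for $j\in J$, while
\[
\ip{\psi_m}{s_j(m)s_j}=1-s_j(m)\,(\mP s_j)(m)\in[\tfrac12,\tfrac32]\qquad\text{for }j\notin J.
\]
Since also $|\psi_m|\le1$, we have $\|\psi_m\|_*\le\frac32$. Moreover, if $A_m\cap J=\emptyset$, then $\ip{\psi_m}x\ge\frac12$ for all $x\in K_m$.

\emph{Step 3: counting.} The sets are disjoint, so at most $rt\le d/4$ of them meet $J$. Let $\mathcal I$ be the set of clients with $A_m\cap J=\emptyset$ for which some $y_m\in V$ has $f_m(y_m)<\frac16$. For $m\in\mathcal I$, we have $\|y_m\|\le2$ and $\ip{\psi_m}{y_m}\ge\frac12-\frac32\cdot\frac16=\frac14$. Note that $\ip{\psi_m}{v_l}$ is the $m$-th coordinate of $(\mI-\mP)v_l$. Expanding $y_m$ in the basis and using~\eqref{eq:close},
\[
\frac{|\mathcal I|}4\le2\sum_l\sum_{m=1}^d|\ip{\psi_m}{v_l}|\le2\sqrt d\sum_l|(\mI-\mP)v_l|\le\frac{4rd}{\sqrt t}=\frac d{16}.
\]
Hence $|\mathcal I|\le d/4$, which proves the lemma.
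\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Suppose that a protocol as in the theorem uses at most $b$ bits on inputs that satisfy the promise. We solve disjointness with $d$ players. Each player first announces whether its set is empty. If some set is empty, the answer is ``disjoint''. Otherwise, the players run the protocol on the losses $f_m$. They simulate the server with public coins, so all of them learn its output. If the protocol exceeds $b$ bits or returns no subspace of the permitted dimension, they answer ``disjoint''. Otherwise, let $V$ be the span of $\theta$ and $W$, so that $\dim V\le r$. Each player announces whether $\inf_Vf_m<\frac16$, and they answer ``intersecting'' exactly when more than $d/2$ players say yes.

For pairwise disjoint sets, the answer is always correct by Lemma~\ref{lem:rigid}. If the sets have a common element, the promise holds. Then, with probability at least $2/3$, the average of $\inf_Vf_m$ is at most $\frac1{20}$. In that case, Markov's inequality shows that at least $0.7d$ players say yes. Therefore $b+2d=\Omega(n/d^2)$, and $b\ge\exp(c\,d^{1/7})$ for large $d$.
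\end{proof}

\begin{remark}\label{rem:smooth}
The losses $\tilde f_m(x)=\frac12\min_{x'\in K_m}|x-x'|^2$ are convex and $1$-smooth in the Euclidean norm. They have the same zeros as $f_m$, and $f_m\le(2\tilde f_m)^{1/2}$. By Jensen's inequality, a split with average loss at most $\frac1{800}$ for the $\tilde f_m$ has average loss at most $\frac1{20}$ for the $f_m$. The lower bound therefore also holds, at accuracy $\frac1{800}$, for smooth overpersonalized problems with minimizers in $[-1,1]^d$.
\end{remark}

\end{document}
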